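\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathcal R}
\newcommand{\U}{\mathcal U}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\para}[1]{\medskip\noindent\textbf{\textit{#1.}}}

\title{The minimax excess risk of regression under the $\alpha$-relative improvement constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the framework of Chzhen and Schreuder, an estimator must be, with high probability, at most $\alpha$ times as unfair as the unknown regression function. They bound its risk from below by the maximum of the oracle risk and the unconstrained minimax rate, and match this bound up to a constant factor in one linear model. We determine what must be paid on top of the oracle risk. In every model with known design, the minimax excess risk is
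$\sqrt\alpha\,\delta+(1-\sqrt\alpha)\gamma+\sqrt\alpha(1-\sqrt\alpha)\ell$,
up to an absolute constant and a factor three in the failure probability. Here $\delta$, $\gamma$ and $\ell$ are the minimax errors of unconstrained regression, of regression under Demographic Parity, and of a lower confidence bound on the unfairness of the regression function. The characterization extends, with a parametric remainder, to bounded models with unknown design whose unfairness stays away from zero. In the linear model with systematic bias we find the non-asymptotic excess rate and its exact asymptotic constant. The optimal estimator does not need the noise level, and it improves on the earlier one by a factor that can reach $n^{1/4}$. We also find the rate over H\"older classes.
\end{abstract}

\noindent\textbf{Keywords:} algorithmic fairness, Demographic Parity, excess risk, minimax analysis, confidence bounds, optimal transport.

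\section{Introduction}

A fairness requirement on a learning algorithm concerns the whole population, while the algorithm only sees a sample. It therefore has two costs. Some accuracy is lost because the best prediction rule is ruled out. More is lost because the algorithm does not know exactly which rules are allowed, and has to keep a margin of safety.

For regression, a standard requirement is Demographic Parity, under which predictions have the same distribution in all sensitive groups \citep{ADW}. \citet{CS} proposed a relaxation in which the unfairness of the regression function has to be reduced by a prescribed factor, and they computed the first cost exactly. This paper is about the second cost.

\para{Notation}
Let $[K]=\{1,\dots,K\}$. The symbols $\vee$ and $\wedge$ stand for maximum and minimum, and $y_+=y\vee0$. The standard Gaussian distribution function is $\Phi$, and $\mathsf W_2$ is the Wasserstein-2 distance. For a fairness level $\alpha\in[0,1]$ and a failure probability $t\in(0,1)$ we always write
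\[
a=\sqrt\alpha,\qquad \tau=\log(1/t).
\]
Unless stated otherwise, $\lesssim$ and $\asymp$ hide absolute constants.

\section{Problem statement and contributions}

The data come from the relation $Y=f^*(X,S)+\xi$, with features $X\in\mathbb R^p$, a sensitive attribute $S\in[K]$ and conditionally centered noise $\xi$. Here $p\ge1$ and $K\ge2$. Let $\mu_s$ be the law of $X$ in group $s$. We call $\mu=(\mu_s)_{s\in[K]}$ the \emph{design}. Given known positive weights $w_s$ summing to one, let $L^2$ be the Hilbert space with norm $\|f\|^2=\sum_sw_s\int f(x,s)^2\,d\mu_s(x)$, and set
\begin{equation*}
\R(f)=\|f-f^*\|^2.\tag{\textbf{Risk}}
\end{equation*}
The following assumption is in force throughout. It is weaker than that of \citet{CS}, since $f^*(X,s)$ may have atoms.

\begin{assumption}\label{as}
Each $\mu_s$ is non-atomic, and $f^*\in L^2$.
\end{assumption}

\subsection{Excess risk under fairness constraints}

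The unfairness of $f\in L^2$ is
\begin{equation*}
\U(f)=\min_\nu\sum_{s=1}^Kw_s\mathsf W_2^2\big(\mathrm{Law}(f(X,S)\mid S=s),\nu\big).\tag{\textbf{Unfairness}}
\end{equation*}
We write $\U^*=\U(f^*)$. The set $\D=\{g\in L^2:\U(g)=0\}$ consists of the predictors satisfying Demographic Parity (DP). The \emph{$\alpha$-relative improvement} ($\alpha$-RI) constraint is $\U(f)\le\alpha\U^*$. The smallest risk under this constraint, called the oracle risk, is $(1-a)^2\U^*$ \citep[Lemma 4.5]{CS}. We study
\begin{equation*}
\E_\alpha(f)=\R(f)-(1-a)^2\U^*.\tag{\textbf{Excess risk}}
\end{equation*}

A \emph{model} $\cP$ is any family of laws of the data, each with its own pair $(f^*,\mu)$. The design is \emph{known} if $\mu$ is the same throughout $\cP$. The minimax excess risk is
\begin{equation}\label{eq:r}
r_\alpha(\cP,t)=\inf\Big\{r\ge0:\ \exists\hat f\ \ \forall\mathbf P\in\cP,\ \ \mathbf P\big(\U(\hat f)\le\alpha\U^*,\ \E_\alpha(\hat f)\le r\big)\ge1-t\Big\}.
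\end{equation}
Estimators are jointly measurable in the data and $(x,s)$. An outcome on which an estimator is not in $L^2$ counts as a failure.

\subsection{Contributions}

The generic theorem of \citet[Theorem 5.3]{CS} says that an estimator satisfying the constraint with high probability has, in the worst case,
\begin{equation}\label{eq:old}
\R(\hat f)\ge\delta\vee(1-a)^2\U^*,
\end{equation}
where $\delta$ is the unconstrained minimax rate. If the model contains a function with $(1-a)^2\U^*\ge\delta$, this bound already follows from the optimality of the oracle, and it gives no positive lower bound on $r_\alpha$. No generic upper bound accompanies it. Our results are as follows.

\para{A characterization for arbitrary models}
For every model with known design, Theorems~\ref{th:lower} and~\ref{th:upper} give
\begin{align*}
r_\alpha(\cP,t)&\ge a\delta\vee(1-a)\gamma\vee a(1-a)\ell,\\
r_\alpha(\cP,3t)&\le20a\delta+(1-a)\gamma+a(1-a)\ell .
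\end{align*}
Here $\gamma$ is the minimax excess risk under exact DP, and $\ell$ is the minimax shortfall of a lower confidence bound on $\U^*$. None of $\delta,\gamma,\ell$ depends on $\alpha$. We also show that \eqref{eq:old} is attained, up to a constant factor, in every such model. The third term vanishes at $\alpha\in\{0,1\}$. In between, it generally rules out rates faster than $n^{-1/2}$ (Corollary~\ref{cor:root}).

\para{Application to linear model}
In the linear model of \citet{CS}, restricted to $\U^*\le u^2$, we prove that
\[
r_\alpha\asymp\frac{\sigma^2(p+\tau)}n+a\Big(u^2\wedge\frac{\sigma^2K}n\Big)+a(1-a)\sigma u\sqrt{\frac\tau n},
\]
and we find the exact asymptotic constant whenever $p+K=o(n)$. For fixed $\alpha\in(0,1)$ and $u>0$, the rate is $(p+K)/n+n^{-1/2}$, whereas their estimator has excess risk of order $\sqrt{(p+K)/n}$. Our estimator uses neither $u$ nor the noise level $\sigma$. Adaptation to $\sigma$ was left open in their Section~6.1.

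\para{Application to H\"older classes}
If $\psi_n^2$ is the usual nonparametric rate, then $r_\alpha\asymp\psi_n^2+(1-a)u\psi_n$ (Theorem~\ref{th:holder}).

\para{Unknown design}
For bounded regression functions, both generic bounds extend to an unknown design, at the cost of $2N$ unlabeled points per group and a remainder of order $N^{-1/2}$ (Theorem~\ref{th:unknown}). The upper bound then needs $\U^*$ to stay away from zero. Proposition~\ref{pr:counter} shows that such a condition cannot be dropped.

\section{Prior and related works}

\subsection{Optimal transport and fair regression}

The best predictor under DP was identified by \citet{LLR} and \citet{CDHOP}. The former also define the projection to fairness of an arbitrary predictor. Lemma~\ref{le:proj} below is their result, with ties broken deterministically in the spirit of \citet{Ryff}. The $\alpha$-RI framework and the formula for its oracle are due to \citet{CS}. So is the idea of shrinking to a conservative estimate of $\U^*$, which they use in the linear model. Later work on relaxed parity includes \citet{TCH} for linear models, \citet{GDFGL} for penalized problems, and \citet{WZW}, who give convergence rates for a plug-in estimator under an absolute Wasserstein tolerance.

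\subsection{Minimax results}

\citet{FS} find the minimax rate in a linear model with group-dependent slopes. The closest general result is that of \citet{Fuk}, who compares fair and unconstrained minimax errors, assuming bi-Lipschitz transport maps, a Poincar\'e-type inequality and an entropy bound. Both papers treat $\alpha=0$, require fairness only in the limit, and measure the distance to the DP oracle. Our criterion is the excess risk under a finite-sample constraint, for all $\alpha$ and with no regularity of the transport maps. \citet{GGVL} give upper and lower bounds for counterfactually fair regression.

In classification, \citet{ZCD} show that estimating the group-wise thresholds adds its own term to the minimax rate, and \citet{HZ} prove lower bounds for algorithms that are fair with high probability. Our term $\ell$ plays a comparable role. We are not aware of an earlier lower bound on \eqref{eq:r} for $0<\alpha<1$ beyond what \eqref{eq:old} gives, nor of a matching upper bound for general models.

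\section{Excess risk over the oracle $\alpha$-relative improvement}

In this section the design is fixed and nothing is random. Let $f\in L^2$, let $Q_s$ be the quantile function of $f(X,s)$ under $\mu_s$, and put $\bar Q=\sum_sw_sQ_s$. Write $x'\preceq_sx$ if $(f(x',s),x')\le(f(x,s),x)$ in the lexicographic order of $\mathbb R^{1+p}$. Define
\[
\rho_f(x,s)=\mu_s\{x':x'\preceq_sx\},\qquad \Pi f=\bar Q\circ\rho_f .
\]

\begin{lemma}[Projection to fairness]\label{le:proj}
Under $\mu_s$, the variable $\rho_f(X,s)$ is uniform on $[0,1]$, and $f(X,s)=Q_s(\rho_f(X,s))$ almost surely. Moreover $\Pi f\in\D$ and
\[
\U(f)=\sum_sw_s\int_0^1(Q_s-\bar Q)^2=\|f-\Pi f\|^2=\min_{g\in\D}\|f-g\|^2 .
\]
In particular, $\U^{1/2}$ is $1$-Lipschitz on $L^2$, and $\E_0\ge0$ on $\D$.
\end{lemma}

\begin{proof}
Independent draws $X_0,\dots,X_j$ from $\mu_s$ are almost surely distinct. The $j$-th moment of $\rho_f(X_0,s)$ is the probability that $X_0$ is the largest of them for $\preceq_s$, which is $1/(j+1)$. So $\rho_f(X,s)$ is uniform. If $F_s$ is the distribution function of $f(X,s)$, then $\rho_f\le F_s(f)$, hence $Q_s(\rho_f)\le f$. The two sides have the same law, so they agree almost surely.

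It follows that $\Pi f\in\D$ and that the second equality holds. The first holds because $\mathsf W_2$ on the line is the $L^2(0,1)$ distance between quantile functions. Finally, if $g\in\D$ has common law $\nu$, then $(f(X,s),g(X,s))$ couples the law of $f(X,s)$ with $\nu$. Thus $\|f-g\|^2\ge\U(f)$.
\end{proof}

\subsection{A decomposition of the excess risk}

The oracle lies on the segment from $\Pi f^*$ to $f^*$. To analyze an arbitrary predictor, we undo this interpolation. For $\alpha>0$ define
\[
f^\uparrow=\Pi f+\frac{f-\Pi f}{a}.
\]

\begin{proposition}\label{pr:id}
For all $\alpha\in(0,1]$ and $f\in L^2$,
\begin{equation}\label{eq:id}
\E_\alpha(f)=a\,\R(f^\uparrow)+(1-a)\,\E_0(\Pi f)+a(1-a)\Big(\U^*-\frac{\U(f)}\alpha\Big).
\end{equation}
The first two terms are non-negative. So is the third if $f$ satisfies the $\alpha$-RI constraint.
\end{proposition}

\begin{proof}
For any $g,h\in L^2$, expanding the squares gives Stewart's identity
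\[
\R(ah+(1-a)g)=a\R(h)+(1-a)\R(g)-a(1-a)\|h-g\|^2 .
\]
Since $(1-a)^2=(1-a)-a(1-a)$, we obtain
\begin{equation}\label{eq:stewart}
\E_\alpha(ah+(1-a)g)=a\R(h)+(1-a)\E_0(g)+a(1-a)\big(\U^*-\|h-g\|^2\big).
\end{equation}
Take $g=\Pi f$ and $h=f^\uparrow$, and apply Lemma~\ref{le:proj}.
\end{proof}

Thus a good $\alpha$-RI predictor contains a good approximation of $f^*$, a good fair predictor, and a tight lower bound on $\U^*$.

\subsection{A converse geometric lemma}

Any three such objects can be assembled into a good $\alpha$-RI predictor, even if they were obtained separately. The fair predictor gives the starting point, the approximation of $f^*$ gives the direction, and the lower bound gives the length of the step.

\begin{lemma}\label{le:geo}
Let $\alpha\in[0,1]$, $g\in\D$, $h\in L^2$ and $0\le L\le\U^*$. Let $e$ be a unit vector with $h-g=\|h-g\|e$, and put $f=g+a\sqrt L\,e$. Let $v=\|f^*-g\|$, and let $\theta$ be the angle between $e$ and $f^*-g$, with $\theta=0$ if $v=0$. Then $\U(f)\le\alpha\U^*$ and
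\begin{equation}\label{eq:geo}
\E_\alpha(f)=(1-a)\E_0(g)+a(1-a)(\U^*-L)+a(v-\sqrt L)^2+2av\sqrt L(1-\cos\theta).
\end{equation}
Moreover, $2v\sqrt L(1-\cos\theta)\le4\R(h)$, and
\begin{equation}\label{eq:geo2}
\E_\alpha(f)\le4a\R(h)+\E_0(g)+2a(\U^*-L).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{le:proj}, $\U(f)\le\|f-g\|^2=\alpha L$ and $L\le\U^*\le v^2$. Equation~\eqref{eq:geo} is \eqref{eq:stewart} with $g+\sqrt Le$ in place of $h$, combined with the law of cosines.

If $\theta\le\pi/2$, then $v^2(1-\cos\theta)\le v^2\sin^2\theta\le\R(h)$, because $h$ lies on the line $g+\mathbb Re$. If $\theta>\pi/2$, then $\R(h)\ge v^2$. In both cases $2v^2(1-\cos\theta)\le4\R(h)$. For \eqref{eq:geo2}, use also $(v-\sqrt L)^2\le v^2-L=\E_0(g)+\U^*-L$.
\end{proof}

The choice $g=\Pi f^*$, $h=f^*$, $L=\U^*$ gives $\E_\alpha(f)=0$. So the oracle risk is still $(1-a)^2\U^*$ under Assumption~\ref{as}.

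\section{Minimax setup}\label{se:minimax}

Each term of \eqref{eq:id} corresponds to a statistical problem that does not involve $\alpha$.

\begin{definition}
Each quantity below is the infimum of those $r\ge0$ for which some estimator satisfies the stated condition with probability at least $1-t$ under every $\mathbf P\in\cP$:
\begin{align*}
\delta(\cP,t):&\quad\R(\hat h)\le r,\tag{\textbf{Regression}}\\
\gamma(\cP,t):&\quad\E_0(\Pi\hat g)\le r,\tag{\textbf{Exact parity}}\\
\ell(\cP,t):&\quad\U^*-r\le\hat L\le\U^*.\tag{\textbf{Confidence bound}}
\end{align*}
\end{definition}

The operator $\Pi$ always refers to the true design. If the design is known, $\Pi\hat g$ is itself an estimator (it is measurable by Fubini's theorem), and $\gamma=r_0$.

\subsection{Generic lower bound}

\begin{theorem}\label{th:lower}
Let $\cP$ be any model with known design. For all $\alpha\in[0,1]$ and $t\in(0,1)$, with the convention $0\cdot\infty=0$,
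\[
r_\alpha(\cP,t)\ge a\,\delta(\cP,t)\ \vee\ (1-a)\,\gamma(\cP,t)\ \vee\ a(1-a)\,\ell(\cP,t).
\]
\end{theorem}

If the design is unknown, the theorem can be applied to each sub-model with a fixed design.

The third term has a consequence for most models. By \emph{Gaussian sampling} we mean that $n_s=nw_s$ independent pairs $(X,Y)$ are drawn from each group $s$, with $\mathcal N(0,\sigma^2)$ noise independent of the features and a fixed $\sigma>0$. In that case we write $\eps=\sigma/\sqrt n$.

\begin{corollary}\label{cor:root}
Assume Gaussian sampling and $t\le1/16$. Suppose that, for one design and some $f$ with $\U(f)=u^2$, the model contains the regression functions $\Pi f+\lambda(f-\Pi f)$ for all $\lambda\in[1/2,1]$. Then
\[
r_\alpha(\cP,t)\ge\tfrac12a(1-a)\,u\,\big(u\wedge\eps\sqrt\tau\big).
\]
\end{corollary}

\subsection{Generic upper bound}

\begin{theorem}\label{th:upper}
Let $\cP$ be any model with known design, and let $\alpha\in[0,1]$.
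\begin{enumerate}
\item[(i)] If $t_1+t_2+t_3<1$ and the three quantities on the right are finite, then
\[
r_\alpha(\cP,t_1+t_2+t_3)\le20a\,\delta(\cP,t_1)+(1-a)\,\gamma(\cP,t_2)+a(1-a)\,\ell(\cP,t_3).
\]
\item[(ii)] For every $\delta>\delta(\cP,t)$ there is an estimator such that, with probability at least $1-t$ under every $\mathbf P\in\cP$,
\[
\U(\hat f)\le\alpha\U^*\qquad\text{and}\qquad\R^{1/2}(\hat f)\le(1-a)\sqrt{\U^*}+2\sqrt\delta .
\]
\end{enumerate}
\end{theorem}

Part (i) matches Theorem~\ref{th:lower} within a factor $22$, apart from the change in the failure probability. The coefficients of $\gamma$ and $\ell$ are the same in the two bounds. Part (ii) gives $\R(\hat f)\le9\,(\delta\vee(1-a)^2\U^*)$, which matches \eqref{eq:old}. Both estimators are explicit and are described in Appendix~\ref{ap:generic}.

\section{Application to linear model with systematic bias}\label{se:linear}

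We consider Gaussian sampling from
\[
Y=\langle X,\beta^*\rangle+b_S^*+\xi,\qquad \mu_1=\dots=\mu_K=\mathcal N(0,\Sigma),
\]
with $\beta^*\in\mathbb R^p$, $b^*\in\mathbb R^K$ and $\Sigma\succ0$ all unknown. Here $\U^*=\sum_sw_s(b_s^*-\sum_{s'}w_{s'}b^*_{s'})^2$. Let $\cP_u$ be the sub-model in which $\U^*\le u^2$, and set
\[
\varphi_\alpha(u)=\frac{\sigma^2(p+\tau)}n+a\Big(u^2\wedge\frac{\sigma^2K}n\Big)+a(1-a)\sigma u\sqrt{\frac\tau n}.
\]

\subsection{Upper bound}

Let $(\hat\beta,\hat b)$ be the least-squares estimator, and let $\mathrm{RSS}$ be its residual sum of squares. Put $m=n-p-K$, $k=K-1$ and
\[
\hat g(x,s)=\langle x,\hat\beta\rangle+\sum_{s'}w_{s'}\hat b_{s'},\qquad\hat B(x,s)=\hat b_s-\sum_{s'}w_{s'}\hat b_{s'} .
\]
For tuning parameters $0<y\le m/16$ and $z>0$, let $q_d^+=d+2\sqrt{dy}+2y$ and $q_d^-=d-2\sqrt{dy}$. Define
\[
\hat\eps^2=\frac{\mathrm{RSS}}{nq_m^-}\Big(1+\frac{q_p^+}{q_m^-}\Big),\qquad
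\hat\lambda=\Big(\big(\|\hat B\|^2-\hat\eps^2q_k^+\big)_+^{1/2}-\hat\eps z\Big)_+ ,
\]
and
\begin{equation}\label{eq:est}
\hat f_\alpha=\hat g+a\hat\lambda\,\frac{\hat B}{\|\hat B\|}.
\end{equation}
This is the construction of Lemma~\ref{le:geo} with $L=\hat\lambda^2$. Since $\hat B$ depends on $s$ only, its norm can be computed without knowing $\Sigma$.

\begin{theorem}[Fairness and excess risk upper bound]\label{th:linup}
Let $t\le1/16$ and $n\ge2(p+K)+32\log(14/t)$. Take $y=\log(14/t)$ and $z=\Phi^{-1}(1-t/4)$. For all $(\beta^*,b^*,\Sigma,\sigma)$, with probability at least $1-t$, simultaneously for all $\alpha\in[0,1]$,
\[
\U(\hat f_\alpha)\le\alpha\U^*\qquad\text{and}\qquad\E_\alpha(\hat f_\alpha)\lesssim\varphi_\alpha\big(\sqrt{\U^*}\big).
\]
\end{theorem}

\subsection{Lower bound and exact constant}

\begin{theorem}\label{th:linlow}
For all $t\le1/16$, $u\ge0$ and $\alpha\in[0,1]$, we have $r_\alpha(\cP_u,t)\gtrsim\varphi_\alpha(u)$.
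\end{theorem}

These two theorems have the same failure probability, and the lower bound holds even if $\sigma$, $\Sigma$ and $u$ are known. Asymptotically, the three terms of \eqref{eq:id} add up exactly.

\begin{theorem}[Exact asymptotics]\label{th:exact}
Fix $\alpha,t\in(0,1)$ and $u,\sigma>0$. Let $n\to\infty$ with $p+K=o(n)$ and arbitrary group sizes $n_s\ge1$. Then
\[
r_\alpha(\cP_u,t)=(1+o(1))\left\{\frac{\sigma^2(p+\sqrt\alpha K)}n+4\sqrt\alpha(1-\sqrt\alpha)\,\Phi^{-1}\Big(1-\frac t2\Big)\frac{\sigma u}{\sqrt n}\right\}.
\]
This value is attained by \eqref{eq:est} with $y=\log n$ and $2\Phi(z)-1=1-t+7/n$.
\end{theorem}

\begin{remark}
The estimator of \citet[Theorem 6.4]{CS} has unfairness $\alpha(\|\hat B\|-\sigma\delta_n^{1/2})_+^2$, where $\delta_n\ge8(p+K)/n$. Consider the regime of Theorem~\ref{th:exact} with $\U^*=u^2$ and $p+K\to\infty$. By \eqref{eq:law} below, $\|\hat B\|=u+O_{\mathbf P}(n^{-1/2}+K/n)$. The third term of \eqref{eq:id} then shows that its excess risk is at least of order $\sqrt{(p+K)/n}$. For $p+K\asymp\sqrt n$ this is $n^{-1/4}$, while the optimal order is $n^{-1/2}$.
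\end{remark}

\section{Application to H\"older classes}\label{se:holder}

In the linear model the slow term comes from $\ell$. In a nonparametric model it can come from $\gamma$. Take Gaussian sampling with $K=2$, $w_1=w_2=1/2$ and uniform design on $[0,1]^p$. Let $\mathcal H_u$ be the model in which $\U^*\le u^2$ and both $f^*(\cdot,s)$ lie in the unit H\"older ball of smoothness $\nu>0$. Put $\psi_n=n^{-\nu/(2\nu+p)}$.

\begin{theorem}\label{th:holder}
For all $t\le1/16$ and $\alpha,u\in[0,1]$,
\[
r_\alpha(\mathcal H_u,t)\asymp\psi_n^2+(1-a)\,u\,\psi_n ,
\]
with constants depending only on $(\nu,p,\sigma,t)$.
\end{theorem}

So the cross term obtained by squaring Theorem~\ref{th:upper}(ii) is unavoidable in general, although it is far from sharp in the linear model when $p+K$ is large.

\section{Post-processing with unknown design}\label{se:unknown}

Now let the design vary freely in $\cP$, and assume that every $f^*$ takes values in $[0,1]$. Let $\cP^+$ be the same model with $2N$ additional independent unlabeled points from each $\mu_s$. They serve to replace $\Pi$ by an empirical version.

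\begin{theorem}\label{th:unknown}
Let $\alpha\in(0,1]$, $t<1/4$ and $\eta=\sqrt{\log((2K+2)/t)/(2N)}$.
\begin{enumerate}
\item[(i)] We have
\[
r_\alpha(\cP,t)+\frac{8\eta}a\ge a\,\delta(\cP^+,2t)\ \vee\ (1-a)\,\gamma(\cP^+,2t)\ \vee\ a(1-a)\,\ell(\cP^+,2t).
\]
\item[(ii)] If $\inf_{\cP}\U^*>\ell(\cP,t)+8\eta/\alpha$, then
\[
r_\alpha(\cP^+,4t)\le4\delta(\cP,t)+\gamma(\cP,t)+2\ell(\cP,t)+\frac{60\eta}a .
\]
\end{enumerate}
\end{theorem}

For fixed $\alpha\in(0,1)$, the rate is thus again governed by $\delta+\gamma+\ell$. With $K$ and $t$ fixed and $N\asymp n$, the remainder has the order $n^{-1/2}$ that Corollary~\ref{cor:root} already forces. Some lower bound on $\U^*$ is needed in (ii).

\begin{proposition}\label{pr:counter}
Take Gaussian sampling with $K=2$ and $w_1=w_2=1/2$. For an unknown $\vartheta\in[0,1]$, let $\mu_1=\mathcal N(0,1)$, $\mu_2=\mathcal N(\vartheta,1)$, $f^*(x,1)=\Phi(x)$ and $f^*(x,2)=\Phi(x-\vartheta)$. For each fixed $t\in(0,1)$ we have $\delta+\gamma+\ell=O(1/n)$, but $r_\alpha(\cP^+,t)\ge1/24$ for all $\alpha$, $n$ and $N$.
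\end{proposition}

This makes precise a remark of \citet{FS}, that exact parity under an unknown design forces constant predictions. It also shows that Theorem~\ref{th:upper} fails without its hypothesis on the design.

\section{Conclusion}

Regression under the $\alpha$-RI constraint is equivalent to solving three problems at once: estimating $f^*$, predicting well under exact parity, and bounding $\U^*$ from below. Their weights are $\sqrt\alpha$, $1-\sqrt\alpha$ and $\sqrt\alpha(1-\sqrt\alpha)$. Because of the last problem, partial fairness can have a slower excess rate than both exact fairness and no fairness. For an unknown design, we have not determined the transition between Theorem~\ref{th:unknown}(ii) and Proposition~\ref{pr:counter} as $\alpha\U^*$ tends to zero.

\appendix

\section{Reminder}

We use the following standard facts.
\begin{enumerate}
\item[(F1)] Each of the events $\{\chi_d^2>q_d^+\}$ and $\{\chi_d^2<q_d^-\}$ has probability at most $e^{-y}$ \citep[Lemma 1]{LM}.
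\item[(F2)] If $W$ is a $p\times p$ standard Wishart matrix with $j\ge p$ degrees of freedom and $\zeta\sim\mathcal N(0,I_p)$ is independent of it, then $|\zeta|^2/(\zeta^\top W^{-1}\zeta)$ is $\chi^2_{j-p+1}$ and independent of $\zeta$ \citep[Theorem 3.2.12]{Mui}.
\item[(F3)] For an $i\times j$ standard Gaussian matrix with $i\ge j$, all singular values are within $\sqrt j+v$ of $\sqrt i$ with probability at least $1-2e^{-v^2/2}$ \citep[Corollary 5.35]{Ver}.
\item[(F4)] If $Z$ is Gaussian in $\mathbb R^d$ with covariance at least $c^2I$, then $\mathbf P(|Z-z_0|^2\le v)\le\mathbf P(c^2\chi_d^2\le v)$ for all $z_0$ and $v$. This is the inequality of \citet{And}, applied after splitting off an independent $\mathcal N(0,c^2I)$ summand.
\item[(F5)] The empirical distribution function $G$ of $N$ independent uniform variables satisfies $\mathbf P(\sup_{v\in[0,1]}|G(v)-v|>\eta)\le2e^{-2N\eta^2}$ \citep{Mas}.
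\end{enumerate}
The next lemma is a form of the two-point and Assouad methods \citep[Chapter 2]{Tsy}.

\begin{lemma}\label{le:test}
Assume Gaussian sampling, a fixed design and $t\le1/16$.
\begin{enumerate}
\item[(i)] If $\|f-f'\|\le\eps\sqrt\tau/2$, there are no disjoint events $A,A'$ with $\mathbf P_f(A)\wedge\mathbf P_{f'}(A')\ge1-t$.
\item[(ii)] Let $e_1,\dots,e_d$ be orthonormal in $L^2$ and $0\le c\le\eps/2$. If $\cP$ contains the regression functions $f_0+c\sum_j\omega_je_j$ for all $\omega\in\{\pm1\}^d$, then $\delta(\cP,t)\ge c^2d/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\mathrm{KL}(\mathbf P_f,\mathbf P_{f'})=\|f-f'\|^2/(2\eps^2)$. In (i), the Bretagnolle--Huber inequality gives $\mathbf P_f(A^c)+\mathbf P_{f'}(A)\ge\frac12e^{-\mathrm{KL}}\ge\frac12t^{1/8}>2t$ for every event $A$.

In (ii), neighboring vertices are at total variation distance at most $1/2$, by Pinsker's inequality. Given $\hat h$, estimate $\omega_j$ by the sign of $\langle\hat h-f_0,e_j\rangle$, and let $H\le d$ be the number of errors. For uniformly distributed $\omega$ we get $\mathbf EH\ge d/4$, hence $\mathbf P(H\ge d/8)\ge1/8>t$. Finally, $\R(\hat h)\ge c^2H$.
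\end{proof}

\section{Proofs for Section~\ref{se:minimax}}\label{ap:generic}

\subsection{Proof of Theorem~\ref{th:lower}}

Let $\hat f$ satisfy the guarantee in \eqref{eq:r} for some $r$. If $\alpha=0$, then $\Pi\hat f=\hat f$ on the event in \eqref{eq:r}, so $\gamma\le r$. Let $\alpha>0$. The design being known,
\[
\hat h=\hat f^\uparrow,\qquad\hat g=\hat f,\qquad\hat L=\U(\hat f)/\alpha
\]
are estimators. On the event in \eqref{eq:r} we have $\hat L\le\U^*$, and the three terms of \eqref{eq:id} are non-negative with sum at most $r$. Each is therefore at most $r$. This gives $a\delta\le r$, $(1-a)\gamma\le r$ and $a(1-a)\ell\le r$. \qed

\subsection{Proof of Corollary~\ref{cor:root}}

Assume $u>0$ and restrict the model to the given design. Let $c=\frac12(u\wedge\eps\sqrt\tau)$ and $f'=\Pi f+(1-c/u)(f-\Pi f)$. Then $\|f-f'\|=c$ and $\U(f')\le(u-c)^2\le u^2-uc$. For $r<uc$, the events $\{\hat L\ge\U(f)-r\}$ and $\{\hat L\le\U(f')\}$ are disjoint. Lemma~\ref{le:test}(i) gives $\ell\ge uc$, and Theorem~\ref{th:lower} concludes. \qed

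\subsection{Proof of Theorem~\ref{th:upper}}

(i) Take numbers $\delta,\gamma,\ell$ larger than the three minimax values, and estimators $\hat h,\hat g,\hat L$ achieving them. Put $d=\U^{1/2}(\hat h)$ and
\[
L=\hat L\vee(d-\sqrt\delta)_+^2,\qquad
g=\begin{cases}\Pi\hat g&\text{if }\|\Pi\hat g-\hat h\|\le d+2\sqrt\delta,\\ \Pi\hat h&\text{otherwise.}\end{cases}
\]
Let $\hat f$ be the predictor of Lemma~\ref{le:geo} built from $(g,\hat h,L)$, with $e\equiv1$ if $\hat h=g$. We work on the event where the three guarantees hold, which has probability at least $1-t_1-t_2-t_3$.

Since $\U^{1/2}$ is $1$-Lipschitz, $0\le\U^*-L\le\ell$. In the second case of the definition of $g$,
\[
\|\Pi\hat g-f^*\|>d+\sqrt\delta\ge\|\Pi\hat h-f^*\|,
\]
so $\E_0(g)\le\gamma$ in both cases. Also $v=\|g-f^*\|\le d+3\sqrt\delta$ in both cases, so $0\le v-\sqrt L\le4\sqrt\delta$. Lemma~\ref{le:geo} now gives $\U(\hat f)\le\alpha\U^*$ and
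\[
\E_\alpha(\hat f)\le(1-a)\gamma+a(1-a)\ell+16a\delta+4a\delta .
\]

(ii) Use the same construction with $g=\Pi\hat h$ and $L=(d-\sqrt\delta)_+^2$. On $\{\R(\hat h)\le\delta\}$ we have $L\le\U^*$, so the constraint holds. On this event,
\[
\|\hat f-\hat h\|=d-a\sqrt L\le(1-a)d+a\sqrt\delta\le(1-a)\sqrt{\U^*}+\sqrt\delta ,
\]
and the triangle inequality concludes. \qed

\section{Proofs for Section~\ref{se:linear}}

\para{Additional notation}
Let $V\subset L^2$ be the $k$-dimensional space of functions of $s$ alone with weighted mean zero. Write $f^*=g^*+B$, where $g^*(x,s)=\langle x,\beta^*\rangle+\sum_{s'}w_{s'}b_{s'}^*$ belongs to $\D$ and $B\in V$. Elements of $\D$ have equal group means, so $V\perp\D$. By Lemma~\ref{le:proj}, with $u_*=\|B\|$,
\begin{equation}\label{eq:orth}
\U^*=u_*^2,\qquad\E_0(g)=\|g-g^*\|^2\quad\text{for all }g\in\D .
\end{equation}
In the same way, $\U(\hat f_\alpha)=\alpha\hat\lambda^2$. Set
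\[
\kappa=\frac{q_m^+}{q_m^-}\Big(1+\frac{q_p^+}{q_m^-}\Big),\qquad M=\eps^2\big(2\kappa z^2+\kappa q_k^+-q_k^-\big).
\]

\subsection{An auxiliary result}

\begin{lemma}\label{le:lin}
There is an event of probability at least $2\Phi(z)-1-7e^{-y}$ on which $\hat\lambda\le u_*$ and, for all $\alpha\in[0,1]$,
\[
\E_\alpha(\hat f_\alpha)\le\frac{\sigma^2q_p^+}{q_m^-}+\kappa\eps^2q_1^+
+a\min\Big\{4u_*^2,\ 4(1-a)\sqrt\kappa\,\eps zu_*+16\kappa\eps^2z^2+3M+\Lambda\kappa\eps^2q_k^+\Big\}.
\]
One may always take $\Lambda=4$. If $u_*>\sqrt\kappa\,\eps z$, one may also take $\Lambda=(1-\sqrt\kappa\,\eps z/u_*)^{-2}$.
\end{lemma}

\begin{proof}
\emph{Distribution of least squares.} An orthogonal transformation within each group turns the data into the group means and, independently of them, $n-K$ independent pairs from the model without intercept. Both $\hat\beta$ and $\mathrm{RSS}$ are computed from these pairs. Thus $\mathrm{RSS}\sim\sigma^2\chi_m^2$, and by (F2)
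\[
\Delta:=|\Sigma^{1/2}(\hat\beta-\beta^*)|^2\sim\sigma^2\chi_p^2/\chi_{m+1}^2 .
\]
Given the pairs, the errors $\hat b_s-b_s^*=\bar\xi_s-\langle\bar X_s,\hat\beta-\beta^*\rangle$ are independent with laws $\mathcal N(0,(\sigma^2+\Delta)/n_s)$. As $w_s=n_s/n$, it follows that
\begin{equation}\label{eq:law}
\|\hat g-g^*\|^2=\Delta+\eps_1^2\zeta_0^2,\qquad\hat B=B+\eps_1Z,\qquad\eps_1^2=(\sigma^2+\Delta)/n,
\end{equation}
where $\zeta_0\sim\mathcal N(0,1)$ and $Z$ is standard Gaussian in $V$. Let $\zeta$ be the coordinate of $Z$ along $B$, or any fixed coordinate if $B=0$. By (F1), with the stated probability,
\[
q_m^-\le\frac{\mathrm{RSS}}{\sigma^2}\le q_m^+,\quad\Delta\le\frac{\sigma^2q_p^+}{q_m^-},\quad\zeta_0^2\le q_1^+,\quad q_k^-\le\|Z\|^2\le q_k^+,\quad|\zeta|\le z .
\]
We work on this event. There $\eps^2\le\eps_1^2\le\hat\eps^2\le\kappa\eps^2$.

\emph{The confidence bound.} Let $A=\|\hat B\|^2-\hat\eps^2q_k^+$. Expanding $\|\hat B\|^2$ gives
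\[
u_*^2-2u_*\hat\eps z-\eps^2(\kappa q_k^+-q_k^-)\le A\le(u_*+\hat\eps z)^2 .
\]
The right inequality yields $\hat\lambda\le u_*$. Since $\hat\lambda^2\ge A-2\hat\eps z\sqrt{A_+}$, the two inequalities together yield
\begin{equation}\label{eq:short}
u_*^2-\hat\lambda^2\le4u_*\hat\eps z+M .
\end{equation}
Let $d=u_*-\hat\lambda\in[0,u_*]$. Then $du_*\le4u_*\hat\eps z+M$, so $d^2\le4d\hat\eps z+M$. Therefore
\begin{equation}\label{eq:short2}
(u_*-\hat\lambda)^2\le16\hat\eps^2z^2+2M .
\end{equation}

\emph{The risk.} Let $e=\hat B/\|\hat B\|$. By orthogonality,
\[
\E_\alpha(\hat f_\alpha)=\|\hat g-g^*\|^2+J,\qquad J=\|a\hat\lambda e-B\|^2-(1-a)^2u_*^2 .
\]
The first summand is bounded through \eqref{eq:law}. Since $\hat\lambda\le u_*$, we have $J\le(1+a)^2u_*^2-(1-a)^2u_*^2=4au_*^2$. Next, apply Lemma~\ref{le:geo} with $B$ in the role of $f^*$, and with $g=0$, $h=\hat B$, $L=\hat\lambda^2$:
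\[
J=a(1-a)(u_*^2-\hat\lambda^2)+a(u_*-\hat\lambda)^2+2au_*\hat\lambda(1-\cos\theta).
\]
The first two terms are bounded by \eqref{eq:short} and \eqref{eq:short2}. By the same lemma, $2u_*\hat\lambda(1-\cos\theta)\le4\eps_1^2\|Z\|^2$, which gives $\Lambda=4$. If $u_*>\sqrt\kappa\,\eps z$, then $\theta$ is acute and $\tan\theta\le\eps_1\|Z\|/(u_*-\sqrt\kappa\,\eps z)$. The second value of $\Lambda$ follows from $2(1-\cos\theta)\le\theta^2\le\tan^2\theta$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:linup}}

The event of Lemma~\ref{le:lin} fails with probability at most $t/2+t/2$. The condition on $n$ gives $m\ge n/2\ge p\vee16y$. Hence $q_m^-\ge m/2$ and $q_p^+\le q_m^+\le2m$, so $\kappa\le20$. Also $z^2\le2y\le4\tau$ and $M\lesssim\eps^2(K+\tau)$. The lemma gives $\U(\hat f_\alpha)=\alpha\hat\lambda^2\le\alpha\U^*$ and
\[
\E_\alpha(\hat f_\alpha)\lesssim\eps^2(p+\tau)+a\min\big\{u_*^2,\ \eps^2(K+\tau)+(1-a)u_*\eps\sqrt\tau\big\}\lesssim\varphi_\alpha(u_*).
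\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{th:linlow}}

Restrict all models to $\Sigma=I$, so that the design is known. On $\cP_0$ the excess risk equals the risk, so $r_\alpha(\cP_u,t)\ge\delta(\cP_0,t)$. Lemma~\ref{le:test}(ii) with $e_j(x,s)=x_j$ gives $\delta(\cP_0,t)\ge\eps^2p/32$. Lemma~\ref{le:test}(i), for two slopes at distance $\eps\sqrt\tau/2$, gives $\delta(\cP_0,t)\ge\eps^2\tau/16$.

Next, apply Lemma~\ref{le:test}(ii) to an orthonormal basis of $V$, with $f_0=0$ and $c=(\eps/2)\wedge(u/\sqrt k)$. With Theorem~\ref{th:lower}, it gives $r_\alpha\gtrsim a(u^2\wedge\eps^2K)$.

If $u\ge\eps\sqrt\tau$, Corollary~\ref{cor:root} with $f\in V$ of norm $u$ gives $r_\alpha\ge a(1-a)u\eps\sqrt\tau/2$. Otherwise the last term of $\varphi_\alpha(u)$ is at most $\eps^2\tau$, which has already been covered. \qed

\subsection{Proof of Theorem~\ref{th:exact}}

Let $\varrho_n=(p+K)/n+n^{-1/2}$, which is the order of the claimed value, and let $z_t=\Phi^{-1}(1-t/2)$. Take $y=\log n$. Since $2\sqrt{dy}\le(d+\sqrt n)\sqrt{y/\sqrt n}$,
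\begin{equation}\label{eq:q}
q_d^\pm/n=d/n+o(\varrho_n)\qquad\text{uniformly in }d\le p+K .
\end{equation}

\para{Upper bound}
We have $z\to z_t$, $q_m^\pm/n\to1$, $\kappa\to1$ and $M=o(\varrho_n)$. The event of Lemma~\ref{le:lin} has probability at least $1-t$. If $u_*\le n^{-1/3}$, the minimum in that lemma is at most $4n^{-2/3}=o(\varrho_n)$. If $n^{-1/3}<u_*\le u$, we can take $\Lambda=1+o(1)$ uniformly. In both cases
\[
\E_\alpha(\hat f_\alpha)\le\eps^2(p+aK)+4a(1-a)u\eps z_t+o(\varrho_n).
\]

\para{Lower bound}
We bound the three terms of \eqref{eq:id} under a single prior. Fix $\Sigma=I$, $u_0\in(0,u)$ and $c>0$. Let $e_1,\dots,e_k$ be an orthonormal basis of $V$, and take $f^*=\sum_j\beta_jx_j+\sum_jB_je_j$. Give the $p+k$ coefficients independent Gaussian priors of variance $\eps^2/c$. All are centered except $B_1$, whose mean is $(u_0+u)/2$. Since $K=o(n)$, with probability tending to one we have $B_1\ge u_0$ and $\|B\|\le u$.

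The posterior is Gaussian with precision matrix $\eps^{-2}(G+cI)$, where $G$ is the empirical Gram matrix of $x_1,\dots,x_p,e_1,\dots,e_k$. Its diagonal blocks are $n^{-1}\sum_iX_iX_i^\top$ and $I_k$. Its off-diagonal block has independent $\mathcal N(0,1/n)$ entries. By (F3), $\|G-I\|_{\rm op}\to0$ in probability. So, with probability tending to one, the posterior covariance is at least $\eps_2^2I$, where $\eps_2^2=\eps^2/(1+2c)$.

Let $\hat f$ satisfy the guarantee in \eqref{eq:r} on $\cP_u$ with $r=r_\alpha(\cP_u,t)+1/n$. Under the joint law of the parameter and the data, the event in \eqref{eq:r} has probability at least $1-t-o(1)$.

By Bessel's inequality, $\R(\hat f^\uparrow)$ is at least the sum of the squared errors of an estimator of $\beta$ and an estimator of $B$. By \eqref{eq:orth}, $\E_0(\Pi\hat f)$ is at least the squared error of an estimator of $\beta$. Apply (F4) to the posterior, and then (F1). With probability tending to one,
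\[
\R(\hat f^\uparrow)\ge\eps_2^2(q_p^-+q_k^-),\qquad\E_0(\Pi\hat f)\ge\eps_2^2q_p^- .
\]
Put $r'=r-\eps_2^2(q_p^-+aq_k^-)$ and $\hat L=\U(\hat f)/\alpha$. By \eqref{eq:id}, with probability at least $1-t-o(1)$,
\[
B_1\ge u_0\qquad\text{and}\qquad0\le B_1^2+\sum_{j\ge2}B_j^2-\hat L\le\frac{r'}{a(1-a)} .
\]
In particular $r'\ge0$ for large $n$. Given the data and $(B_j)_{j\ge2}$, these inequalities confine $B_1$ to an interval of length at most $r'/(2a(1-a)u_0)$. Under the same conditioning $B_1$ is Gaussian, and its variance is at least the smallest eigenvalue of the posterior covariance. Hence
\[
1-t-o(1)\le2\Phi\Big(\frac{r'}{4a(1-a)u_0\eps_2}\Big)-1,
\]
that is, $r'\ge4a(1-a)u_0\eps_2(z_t-o(1))$. With \eqref{eq:q} we obtain
\[
r\ge\frac{\eps^2(p+aK)+4a(1-a)u_0\eps z_t}{1+2c}-o(\varrho_n).
\]
Let $n\to\infty$, and then $c\downarrow0$ and $u_0\uparrow u$. \qed

\section{Proof of Theorem~\ref{th:holder}}

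Constants here depend on $(\nu,p,\sigma,t)$. The classical bound $\delta(\mathcal H_u,t)\lesssim\psi_n^2$ \citep{Sto} and Theorem~\ref{th:upper}(ii) give the upper bound.

For the lower bound, take a smooth $\phi$ with compact support in $(0,1)^p$ and $\int\phi^2=1$, odd under the reflection $x_1\mapsto1-x_1$. Let $J=\lceil n^{1/(2\nu+p)}\rceil$. For signs $\omega_j$ indexed by $j\in\{0,\dots,J-1\}^p$, set
\[
\phi_\omega(x,1)=\sum_j\omega_j\phi(Jx-j),\qquad\phi_\omega(x,2)=\phi(x).
\]
The law of $\phi(X)$ is symmetric, so $\phi_\omega\in\D$. Define
\[
f_\omega(x,s)=c_s\phi_\omega(x,s),\qquad c_1=c_0J^{-\nu},\qquad c_2=c_1\vee c_0u,\qquad\bar c=\frac{c_1+c_2}2 .
\]
For a small enough constant $c_0\le1\wedge(\sigma/2)$, both components of $f_\omega$ lie in the H\"older ball. By Lemma~\ref{le:proj}, $\U(f_\omega)=(c_2-c_1)^2/4\le u^2$. So these functions form a sub-model $\cP'$ of $\mathcal H_u$.

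Apply Lemma~\ref{le:test}(ii) with $e_j=\sqrt2J^{p/2}\phi(Jx-j)\mathbf 1\{s=1\}$ and $c=c_1J^{-p/2}/\sqrt2\le\eps/2$. It gives $\delta(\cP',t)\ge c_1^2/16$.

Any $g\in\D$ has the same second moment in both groups, and $\|f_\omega\|^2-\U(f_\omega)=\bar c^2$. Hence, when $f^*=f_\omega$,
\[
\E_0(g)=\|g\|^2-2\langle g,f_\omega\rangle+\bar c^2
=\sum_{s=1}^2\frac{c_s}{2\bar c}\int\big(g(x,s)-\bar c\,\phi_\omega(x,s)\big)^2dx\ge\frac{\bar c}{c_1}\R(\tilde g).
\]
Here $\tilde g(x,1)=(c_1/\bar c)g(x,1)$ and $\tilde g(x,2)=c_2\phi(x)$, and the inequality drops the term $s=2$. The map $g\mapsto\tilde g$ does not depend on $\omega$. Therefore
\[
\gamma(\cP',t)\ge\frac{\bar c}{c_1}\,\delta(\cP',t)\ge\frac{\bar c\,c_1}{16}\gtrsim\psi_n^2+u\psi_n .
\]
Theorem~\ref{th:lower} gives $r_\alpha\gtrsim a\psi_n^2+(1-a)(\psi_n^2+u\psi_n)$, which is the claim. \qed

\section{Proofs for Section~\ref{se:unknown}}

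\para{Additional notation}
Let $\|f\|_1=\sum_sw_s\int|f(x,s)|\,d\mu_s(x)$, and let $T$ denote truncation to $[0,1]$. The map $T$ is $1$-Lipschitz, fixes $f^*$ and preserves $\D$. So it increases neither $\R$ nor $\U$. If $f,f',f''$ take values in $[0,1]$, then
\begin{equation}\label{eq:l1}
\big|\|f-f''\|^2-\|f'-f''\|^2\big|\le2\|f-f'\|_1,\qquad|\U(f)-\U(f')|\le2\|f-f'\|_1 .
\end{equation}
The second bound follows from the first with $f''=\Pi f'$ and with $f''=\Pi f$.

\subsection{An auxiliary result}

Let $X_1^s,\dots,X_{2N}^s$ be the unlabeled points of group $s$. Given $f$, let $\hat Q_s$ be the empirical quantile function of $(f(X_i^s,s))_{i\le N}$, with $\hat Q_s(0)$ equal to the smallest value. Set
\[
\hat\rho(x,s)=\frac1N\sum_{i\le N}\mathbf 1\{X_i^s\preceq_sx\},\qquad\hat Q=\sum_sw_s\hat Q_s,
\]
\[
\hat\Pi f=T\circ\hat Q\circ\hat\rho,\qquad\hat\U(f)=\sum_sw_s\int_0^1(\hat Q_s-\hat Q)^2 .
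\]
This is a variant of the plug-in rules of \citet{CDHOP} and \citet{CS}.

\begin{lemma}\label{le:emp}
Fix $f\in L^2$. With probability at least $1-2Ke^{-2N\eta^2}$, we have $\|\hat\Pi f-T\Pi f\|_1\le4\eta$. If $f$ takes values in $[0,1]$, then on the same event $|\hat\U(f)-\U(f)|\le2\eta$.
\end{lemma}

\begin{proof}
Let $G_s$ be the empirical distribution function of the uniform variables $\rho_f(X_i^s,s)$, $i\le N$. Let $G_s^{-1}$ be their empirical quantile function, with the same convention at $0$. By (F5), with the stated probability every $G_s$, and hence every $G_s^{-1}$, is within $\eta$ of the identity on $[0,1]$.

By Lemma~\ref{le:proj}, $\hat Q_s=Q_s\circ G_s^{-1}$ almost surely. Since $\rho_f$ is monotone for $\preceq_s$ and its law has no atoms, $\hat\rho=G_s\circ\rho_f$ holds $\mu_s$-almost everywhere. Let $H=T\circ\bar Q$ on $(0,1)$, extended by $0$ on the left and by $1$ on the right. Both $\hat\Pi f$ and $T\Pi f$ lie between $H(\rho_f-2\eta)$ and $H(\rho_f+2\eta)$. As $H$ is monotone with values in $[0,1]$,
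\[
\|\hat\Pi f-T\Pi f\|_1\le\int_0^1\big(H(v+2\eta)-H(v-2\eta)\big)\,dv\le4\eta .
\]
If $f$ takes values in $[0,1]$, then $\int_0^1|\hat Q_s-Q_s|=\int_0^1|G_s\circ F_s-F_s|\le\eta$. The weighted variance of a vector in $[0,1]^K$ has $s$-th partial derivative bounded by $2w_s$ in absolute value. This gives the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{th:unknown}}

Lemma~\ref{le:emp} is applied conditionally on the labeled data. Note that $(2K+2)e^{-2N\eta^2}=t$.

(i) Let $\hat f$ satisfy the guarantee in \eqref{eq:r} for some $r$. After truncation we may assume that it takes values in $[0,1]$. Define
\[
\hat h=T\Big(\hat\Pi\hat f+\frac{\hat f-\hat\Pi\hat f}a\Big),\qquad\hat g=\hat f,\qquad\hat L=\frac{\hat\U(\hat f)-2\eta}\alpha .
\]
On the event of Lemma~\ref{le:emp},
\[
\|\hat h-T\hat f^\uparrow\|_1\le\frac{4\eta}a,\qquad0\le\frac{\U(\hat f)}\alpha-\hat L\le\frac{4\eta}\alpha .
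\]
By \eqref{eq:id} and \eqref{eq:l1}, with probability at least $1-2t$ we have $\hat L\le\U^*$ and
\[
a\R(\hat h)\le r+8\eta,\qquad(1-a)\E_0(\Pi\hat g)\le r,\qquad a(1-a)(\U^*-\hat L)\le r+\frac{4\eta}a .
\]

(ii) Take numbers $\delta,\gamma,\ell$ above the three minimax values, close enough that $\inf_{\cP}\U^*>\ell+8\eta/\alpha$. Take estimators $\hat h,\hat g,\hat L$ achieving them from the labeled data, with $\hat h$ truncated. Put $\tilde g=\hat\Pi\hat g$ and
\[
\bar D^2=9\eta+\frac1N\sum_{i=N+1}^{2N}\sum_sw_s(\hat h-\tilde g)^2(X_i^s,s).
\]
The estimator is
\[
\hat f=\tilde g+\lambda(\hat h-\tilde g),\qquad\lambda=1\wedge\frac{(\alpha\hat L-8\eta)_+^{1/2}}{\bar D}.
\]
For the analysis, let $g=T\Pi\hat g\in\D$, $D=\|\hat h-g\|$ and $f=g+\lambda(\hat h-g)$.

By Hoeffding's inequality, the average in $\bar D^2$ is within $\eta$ of $\|\hat h-\tilde g\|^2$, except with probability $2e^{-2N\eta^2}$. Intersect this event with that of Lemma~\ref{le:emp} and with the three guarantees. The intersection has probability at least $1-4t$. On it, using \eqref{eq:l1},
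\[
D^2\le\bar D^2\le D^2+18\eta,\qquad\|\hat f-f\|_1\le4\eta,\qquad\E_0(g)\le\gamma,\qquad\alpha\hat L>8\eta .
\]
Hence $\U(\hat f)\le\lambda^2D^2+8\eta\le\alpha\hat L\le\alpha\U^*$.

If $\lambda=1$, then $\hat f=\hat h$ and $\E_\alpha(\hat f)\le\delta$. Otherwise $L=\lambda^2D^2/\alpha$ satisfies $\hat L-26\eta/\alpha\le L\le\hat L$, and $f$ is the predictor of Lemma~\ref{le:geo} built from $(g,\hat h,L)$. By \eqref{eq:geo2} and \eqref{eq:l1},
\[
\E_\alpha(\hat f)\le4a\delta+\gamma+2a\Big(\ell+\frac{26\eta}\alpha\Big)+8\eta\le4\delta+\gamma+2\ell+\frac{60\eta}a .
\]
This completes the proof. \qed

\subsection{Proof of Proposition~\ref{pr:counter}}

Here $\U^*=0$, so $\ell=0$. Replacing $\vartheta$ by the sample mean of the features in group $2$ gives $\delta=O(1/n)$. Since $f^*\in\D$, we have $\|\Pi\hat h-f^*\|\le2\|\hat h-f^*\|$, so $\gamma\le4\delta$.

The constraint requires exact DP. Fix a function $f$ that satisfies DP for infinitely many $\vartheta\in[0,1]$. For each $v\in\mathbb R$, the map $\vartheta\mapsto\mathcal N(\vartheta,1)\{x:f(x,2)\le v\}$ is entire. It equals $\mu_1\{x:f(x,1)\le v\}$ at infinitely many points of $[0,1]$, so it is constant. By completeness of the Gaussian location family, $\mathbf 1\{f(\cdot,2)\le v\}$ is almost everywhere constant. As $v$ is arbitrary, so is $f(\cdot,2)$. Since $f^*(X,2)$ is uniform on $[0,1]$, this forces $\R(f)\ge1/24$ for every $\vartheta$.

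Thus, for any estimator and any realization of the data, the conditions $\U(\hat f)=0$ and $\R(\hat f)<1/24$ hold together for only finitely many $\vartheta$. The laws of the data are mutually absolutely continuous. By Fubini's theorem, for almost every $\vartheta$ these conditions hold together with $\mathbf P_\vartheta$-probability zero. Hence $r_\alpha(\cP^+,t)\ge1/24$. \qed

\end{document}
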